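# GLOBAL OPTIMALITY CONDITIONS WITH A SUBLINEAR EXPONENT FOR SEPARABLE PLUS QUADRATIC INTEGER PROGRAMS WITH RANDOM COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable polynomial plus a quadratic form is minimized over $\{0,\dots,J\}^n$. The sufficient global optimality condition of Quan, Wu and Li becomes necessary when its separable minorants may be chosen on each of $N$ boxes, and enumeration gives $N=(J+1)^n$. We show that the exponent of $J$ is sublinear in $n$ when the off-diagonal part of the form is typical. Suppose that this part is perturbed by Gaussian noise of relative size $\sigma\le1$. With probability at least $1-3e^{-n}$,
$$N\le n^{O(n)}J^{O(\sigma^{-1/5}n^{3/5}\log^2n)}$$
boxes suffice for all $J$ and all separable parts, including those chosen after the noise. A global minimizer is found within the same bound on arithmetic operations. For fixed degree and almost every off-diagonal part, with a constant depending on both, the exponent is at most the largest $r$ with $r(r+1)/2\le n$. This value is attained on an open set of matrices. Some exceptional matrices require on the order of $J^{n-1}$ boxes or more.

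*2020 Mathematics Subject Classification.* Primary: 90C10, 90C46, 90C26; Secondary: 60B20.

*Key words and phrases.* Global optimality conditions, polynomial integer programming, abstract convexity, smoothed analysis.

## 1. Introduction.

This paper concerns the integer program
$$(POP)_I\qquad \min\ f(x)=\sum_{i=1}^n\sum_{k=3}^m b_i^{(k)}x_i^k+\frac12x^TAx+a^Tx\qquad \text{s.t.}\quad x\in U_I=\{0,1,\dots,J\}^n,$$
where $A$ is symmetric, $n\ge3$ and $J\ge1$. Let $B$ be $A$ with its diagonal replaced by zeros. We call $B$ the *coupling matrix* and write
$$f(x)=\frac12x^TBx+\sum_{i=1}^ng_i(x_i).\tag{1}$$
When $m\ge J$, the $g_i$ are arbitrary functions on $\{0,\dots,J\}$, up to additive constants.

Quan, Wu and Li [13] gave a sufficient condition $[SC1]$ and a necessary condition $[NC1]$ for global optimality in this problem, extending the quadratic conditions of [4, 9]. The first uses one separable minorant of $f$, and the second tests changes of one coordinate. They coincide when $B=0$. In general, the gap can be closed by subdividing $U_I$ and using one minorant on each box, as in branch and bound with diagonal shifts [1, 6]. The question is how many boxes are needed. This number is governed by the set of nearly optimal points, an effect known as the cluster problem [8].

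Stronger results are known under extra assumptions. Purely quadratic integer programs are solvable in polynomial time in fixed dimension [3]. Smoothed analysis shows that noise separates the best solution of a *fixed* instance from the others [5]. That does not apply when the $g_i$ are chosen after $B$, since they can then be tuned to create many ties. For arbitrary $g_i$, the closest results come from optimal transport. McCann, Pass and Warren [11] and Pass [12] use monotonicity to bound the dimension of optimal plans, which are supported on sets of minimizers of (1). For generic $B$, an even split of the variables gives the bound $\lceil n/2\rceil$. We know of no earlier bound with exponent $o(n)$ for typical dense couplings and arbitrary $g_i$. Sum of squares certificates for the continuous problem are studied in [2].

Our purpose is to give such a bound. We prove three results on the number $N$ of boxes.

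* **Arbitrary separable parts (Theorem 3.2).** Perturb any coupling matrix of norm at most one by Gaussian entries of variance $\sigma^2/n$, where $0<\sigma\le1$. With probability at least $1-3e^{-n}$, every problem with the resulting coupling has $N\le n^{O(n)}J^d$, where $d=O(\sigma^{-1/5}n^{3/5}\log^2n)$. Each can be solved within the same bound on arithmetic operations.
* **Degree at most $m$ (Theorem 3.3).** For almost every $B$, we have $N\le C_Bm^nJ^{r_n}$. Here $r_n<\sqrt{2n}$ is the largest integer $r$ with $r(r+1)/2\le n$.
* **Lower bounds (Theorem 3.4).** The exponent $r_n$ is needed on an open set of matrices. For Gaussian $B$ and large $n$, an exponent of order at least $\sqrt{n/\log n}$ is needed with high probability.

The first result is the main one. Because of the factor $n^{O(n)}$, it improves on enumeration when $d$ is well below $n$ and $J$ exceeds a fixed power of $n$. For Gaussian couplings and unrestricted degree, we do not determine where the exponent lies between $n^{1/2}$ and $n^{3/5}$, up to logarithms.

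Section 2 introduces the optimality condition and the Gaussian facts that we use. Section 3 proves the upper and lower bounds. Section 4 gives examples showing that an assumption on $B$ is needed.

## 2. Preliminary.

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants $c_B,C_B$ may also depend on $B$, and hence on $n$. A set is *$\rho$-separated* if its points are at mutual distance at least $\rho$. A *box* is a product of integer intervals in $U_I$. Operation counts refer to real arithmetic and comparisons, with the values of the $g_i$ given as tables.

**Separable minorants.** For $z\in R^n$ and a diagonal matrix $Q\preceq A$, put
$$l_{z,Q}(x)=f(x)-\tfrac12(x-z)^T(A-Q)(x-z).$$
This function is separable and is at most $f$ on $R^n$. Up to constants, these are the $L$-subgradients of $f$ at $z$ computed in [13, Proposition 1]. For $\bar x\in U_I$, consider the following condition.

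> $[GC]_N$. There are at most $N$ boxes $V_j$ covering $U_I$, with points $z_j$ and diagonal matrices $Q_j\preceq A$, such that $\min_{V_j}l_{z_j,Q_j}\ge f(\bar x)$ for every $j$.

Each box is checked by one semidefiniteness test and $n$ univariate minimizations. Condition $[SC1]$ is the case $N=1$, $z_1=\bar x$.

**Lemma 2.1.** *If $[GC]_N$ holds at $\bar x$, then $\bar x$ is a global minimizer of $(POP)_I$.*

*Proof.* Every $x\in U_I$ lies in some $V_j$, and $f(x)\ge l_{z_j,Q_j}(x)\ge f(\bar x)$. □

**Nearly optimal points.** We also consider (1) on an arbitrary product set $X=\prod X_i\subset R^n$, with arbitrary $g_i:X_i\to R$ such that $f$ is bounded below. For $\tau\ge0$, let
$$\Gamma(\tau)=\{x\in X: f(x)\le\inf\nolimits_Xf+\tau\}.$$
Changing one coordinate of $x\in\Gamma(\tau)$ gives
$$\Delta_i(x,t):=g_i(t)-g_i(x_i)+(Bx)_i(t-x_i)\ge-\tau\qquad(t\in X_i).\tag{2}$$
For $X=U_I$ and $\tau=0$, this is $[NC1]$.

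**Gaussian matrices.** Let $G$ be symmetric with zero diagonal and independent standard normal entries above the diagonal. We identify $G$ with the vector $(G_{ij})_{i<j}$ and put $\phi(x)=(x_ix_j)_{i<j}$, so that $\frac12x^TGx=G\cdot\phi(x)$. The standard bound for the Gaussian orthogonal ensemble [7], Jensen's inequality and Gaussian concentration give
$$E\lambda_{\max}(G)\le2\sqrt n,\qquad \Pr[\|G\|>4\sqrt n]\le2e^{-n}.\tag{3}$$
Our random model is
$$B=B_0+\sigma n^{-1/2}G,\qquad \|B_0\|\le1,\quad0<\sigma\le1,\tag{4}$$
where $B_0$ is any fixed symmetric matrix with zero diagonal.

**Lemma 2.2** (Vitale [17]). *If $Z$ is a standard Gaussian vector and $K$ is a nonempty compact set, then*
$$E\exp\sup_{v\in K}\big(Z\cdot v-\tfrac12|v|^2\big)\le\exp E\sup_{v\in K}Z\cdot v.$$

## 3. Global optimality conditions for problem $(POP)_I$.

We first reduce the size of $[GC]_N$ to a covering problem, by the usual branch and bound argument. Let $s_0\le2J$ be the least power of two exceeding $J$. For $s=1,2,4,\dots,s_0$, an *$s$-cell* is a nonempty box of the form $U_I\cap\prod_i[k_is,(k_i+1)s)$ with integers $k_i$.

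**Proposition 1.** *Let $\Lambda\ge\|B\|$, $K\ge1$ and $d\ge2$. Suppose that, for each $s$, the set $\Gamma(2\Lambda ns^2)$ meets at most $K(s_0/s)^d$ of the $s$-cells. Then every global minimizer satisfies $[GC]_N$ with $N=2^{n+1}K(2J)^d$. Given $\Lambda$, a global minimizer and the boxes can be found in $O(n^2N)$ operations.*

*Proof.* We examine cells at the levels $s=s_0,s_0/2,\dots,1$, starting with $U_I$. For an examined cell $V$, choose $z\in V$ and take $l=l_{z,Q}$ with $A-Q=B+\Lambda I$. Then
$$f-\Lambda n(s-1)^2\le l\le f\quad\text{on }V.\tag{5}$$
Find a minimizer $y_V$ of $l$ on $V$, at cost $O(n^2+ns)$. At the end of each level, let $v$ be the least value $f(y_V)$ found so far. Discard $V$ if $l(y_V)\ge v$. Otherwise pass its at most $2^n$ subcells to the next level.

At level $1$ every cell is discarded. Since $v$ never increases, the discarded cells establish $[GC]$ at the best point found. By Lemma 2.1, that point is a global minimizer. The same boxes serve for every global minimizer.

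Let $f^*=\min f$. At the end of level $s$ we have $v\le f^*+\Lambda ns^2$. Indeed, a fixed global minimizer lies either in a cell of this level, where (5) applies, or in a cell discarded earlier, in which case $v\le f^*$. By (5), each surviving cell therefore has $y_V\in\Gamma(2\Lambda ns^2)$. So at most $2^nK(s_0/s)^d$ cells are examined at level $s$. Both bounds follow from $\sum_ss(s_0/s)^d\le2s_0^d$. □

The covering bound takes three steps. The first shows that a large separated set gives rise to many independent quadratic directions. Its proof adapts the greedy descent used for statistical query dimension [15].

**Proposition 2.** *Let $k\ge n$, and let $S\subset\{x:|x|\le2\}$ be $\frac14$-separated. Suppose that every $\phi(x)$, $x\in S$, is within distance $\frac1{200}$ of one affine subspace of dimension at most $k$. Then $\log|S|\le C\sqrt k\log k$.*

*Proof.* Regard the linear span of the affine subspace as a space of symmetric matrices with zero diagonal. For $z\in R^n$, enlarge it by all diagonal matrices and all matrices $zv^T+vz^T$, $v\in R^n$. The resulting space $\mathcal E_z$ has dimension at most $k+1+2n\le4k$. For $x\in S$, the matrix $(x-z)(x-z)^T$ is within Frobenius distance $\sqrt2/200$ of $\mathcal E_z$.

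Consider the unit vectors $u=(x-z)/|x-z|$ with $x\in S$ and $|x-z|\ge\frac18$. Each $uu^T$ is within $64\sqrt2/200<\frac12$ of $\mathcal E_z$. If $P$ is the orthogonal projection onto $\mathcal E_z$, then $\|P(uu^T)\|_F^2\ge\frac34$.

Put $\theta=\frac12k^{-1/4}$. Among these unit vectors, choose a maximal family $u_1,\dots,u_M$ with $|u_a\cdot u_b|\le\theta$ for $a\ne b$. Let $T=\sum_a(u_au_a^T)\otimes(u_au_a^T)$, regarded as an operator on symmetric matrices. By the Cauchy–Schwarz inequality,
$$\frac9{16}M^2\le(\operatorname{tr}PT)^2\le4k\operatorname{tr}T^2=4k\sum_{a,b}(u_a\cdot u_b)^4\le4kM+\frac{M^2}4.$$
Hence $M\le13k$.

Call the points $z\pm\frac\theta8u_a$ the children of $z$. If $x\in S$ and $|x-z|\ge\frac18$, maximality gives an $a$ with $|(x-z)\cdot u_a|\ge\theta/8$. Thus some child $z'$ satisfies
$$|x-z'|^2\le|x-z|^2-\theta^2/64.$$
Starting at $z=0$, we reach a point at distance less than $\frac18$ from $x$ in at most $256/\theta^2=1024\sqrt k$ steps. Distinct points of $S$ lead to distinct descendants of $0$. Therefore $|S|\le(26k+1)^{1024\sqrt k}$. □

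The second step treats one fixed objective. Up to logarithms, it shows that $e^h$ separated near-minimizers occur with probability at most $e^{-h^2}$. The square will pay for a union bound over all separable parts.

**Proposition 3.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $k\ge n$ be an integer, and put*
$$h=C_1\sqrt k\log k,\qquad\eta=c_1h/\sqrt n.$$
*Fix a finite set $Y\subset\{x:|x|\le2\}$ and any function $\psi:Y\to R$. Let $F_G(x)=\frac12x^TGx+\psi(x)$. The probability that $\{x\in Y:F_G(x)\le\min_YF_G+\eta\}$ contains a $\frac14$-separated set of at least $e^h$ points is at most $e^{-k/2}$.*

*Proof.* Put $\delta=\frac12\cdot200^{-2}$, $\beta=40\sqrt n/\delta$ and $t=k/(40\sqrt n)$. Choose $c_1=\delta/80$, so that $\beta\eta=h/2$. For each nonempty $\frac14$-separated set $S\subset Y$, define
$$\Phi_S(G)=\frac1\beta\log\sum_{x\in S}e^{-\beta F_G(x)},\qquad\Phi=\max_S\Phi_S.$$
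These functions are convex. Let $S(G)$ be the first maximizing set in a fixed order. Let $\mu$ be the probability measure on $S=S(G)$ proportional to $e^{-\beta F_G}$. Then
$$\nabla\Phi_S(G)=-E_\mu\phi,\qquad\nabla^2\Phi_S(G)=\beta\operatorname{Cov}_\mu\phi.$$
We estimate $D(G)=\det(I+t\beta\operatorname{Cov}_\mu\phi)$ in two ways.

*Upper bound in mean.* Let $T(G)=G+t\nabla\Phi_{S(G)}(G)$. The gradient in this formula is a subgradient of $\Phi$ at $G$. Hence
$$(T(G)-T(G'))\cdot(G-G')\ge|G-G'|^2,$$
and $T$ is injective. On each of the finitely many Borel sets where $S(G)$ is constant, $T$ is the restriction of a smooth injective map with Jacobian $D$.

Moreover, $T(G)-G$ lies in $K=-t\operatorname{conv}\phi(Y)$. Let $\gamma$ be the standard Gaussian density, and put $\gamma^*(Z)=\sup_{v\in K}\gamma(Z-v)$. Then $\gamma(G)\le\gamma^*(T(G))$. Changing variables on each Borel set and applying Lemma 2.2 and (3), we obtain
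$$ED(G)\le\int\gamma^*\le\exp E\sup_{v\in K}G\cdot v\le e^{4t\sqrt n}=e^{k/10}.\tag{6}$$

*Lower bound on the event in the statement.* On this event, the maximizing property of $S(G)$ gives
$$\sum_{x\in S(G)}e^{-\beta F_G(x)}\ge e^{h-\beta\eta}e^{-\beta\min F_G}.$$
So every atom of $\mu$ has mass at most $e^{-h/2}$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}_\mu\phi$, and suppose that $\sum_{j>k}\lambda_j<\delta$. By Markov's inequality, $\phi(x)$ is then within $\frac1{200}$ of an affine subspace of dimension at most $k$ on a set of $\mu$-measure at least $\frac12$. That set has at least $\frac12e^{h/2}$ points, which contradicts Proposition 2 when $C_1$ is large. Thus $\sum_{j>k}\lambda_j\ge\delta$.

If $t\beta\lambda_k\ge1$, the first $k$ eigenvalues give $D\ge2^k$. Otherwise, the inequality $1+y\ge2^y$ on $[0,1]$, applied to the remaining eigenvalues, gives $D\ge2^{t\beta\delta}=2^k$. By (6), the event has probability at most $2^{-k}e^{k/10}\le e^{-k/2}$. □

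The third step replaces an arbitrary separable part by one from a finite list that does not depend on $B$. It uses (2) together with Minty's parametrization of a monotone relation, as in [11].

**Proposition 4.** *Let $\Lambda\ge1$ and $60\le\omega\le n$. There is a family $\mathcal F$ of pairs $(Y,\tilde g)$, each consisting of a finite product set and a separable function on it, which depends only on $n,\Lambda,\omega$ and satisfies*
$$\log|\mathcal F|\le Cn\omega\log n\log(n\Lambda).$$
*It has the following property. Consider any problem (1) with $\|B\|\le\Lambda$. Let $\rho>0$, $\tau\le\Lambda\rho^2/(4n^3)$ and $z\in\Gamma(\tau)$. Let $S\subset\Gamma(\tau)$ be $\rho/2$-separated and within distance $\rho$ of $z$. Then, for some $(Y,\tilde g)\in\mathcal F$, the function $\frac12y^TBy+\tilde g(y)$ is within $10\Lambda/\omega^2$ of its minimum over $Y$ at $|S|$ points that are $\frac14$-separated and have norm at most $2$.*

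*Proof.* Replacing $f(x)$ by $(f(z+\rho x)-f(z))/\rho^2$ preserves $B$. We may therefore assume that $z=0$, $\rho=1$ and $g_i(0)=0$.

Put $\hat x=x-Bx/\Lambda$, so that $|\hat x|\le2$ for $x\in S$. For $x,x'\in\Gamma(\tau)$, write $\xi=x_i'-x_i$ and $\zeta=-(B(x'-x))_i/\Lambda$. Then
$$\xi+\zeta=\hat x_i'-\hat x_i,\qquad\Delta_i(x,x_i')+\Delta_i(x',x_i)=\Lambda\xi\zeta.$$
Since $4\xi\zeta\le(\xi+\zeta)^2$ and $\xi^2\le(\xi+\zeta)^2-2\xi\zeta$, inequality (2) gives
$$\Delta_i(x,x_i')\le\frac\Lambda4(\hat x_i'-\hat x_i)^2+\tau,\qquad(x_i'-x_i)^2\le(\hat x_i'-\hat x_i)^2+\frac{4\tau}\Lambda.\tag{7}$$
In particular, $|g_i(x_i)|=|\Delta_i(0,x_i)|\le2\Lambda$ for $x\in S$.

Cut $[-2,2]$ at the points $\pm n^{-1/2}((1+1/\omega)^j-1)$, $j\ge0$. There are $O(\omega\log n)$ intervals, and the one containing $u$ has length at most $(|u|+n^{-1/2})/\omega$. For $x\in S$, the squared lengths of the intervals containing $\hat x_1,\dots,\hat x_n$ therefore sum to at most $9/\omega^2$.

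For each $i$ and each interval, record the least and the greatest $x_i$ among the points $x\in S$ with $\hat x_i$ in that interval. The recorded values form a set $K_i\subset X_i\cap[-1,1]$ of size $O(\omega\log n)$.

Fix $x\in S$. Independently for each $i$, let $y_i$ take the two values recorded for the interval of $\hat x_i$, with probabilities such that $Ey_i=x_i$. Since $B$ has zero diagonal, $Ef(y)-f(x)=\sum_iE\Delta_i(x,y_i)$. By (7),
$$E\big[f(y)-\inf\nolimits_Xf\big]\le\frac{9\Lambda}{4\omega^2}+(n+1)\tau\le\frac{3\Lambda}{\omega^2},\qquad E|y-x|^2\le\frac{10}{\omega^2}.$$
Both random variables are nonnegative. Markov's inequality gives a point $y\in\prod K_i$ with
$$f(y)\le\inf\nolimits_Xf+9\Lambda/\omega^2,\qquad|y-x|\le\sqrt{30}/\omega<0.1.$$
As $x$ ranges over $S$, these points are $0.3$-separated and have norm at most $1.1$.

Finally, round every $t\in K_i$ and every value $g_i(t)$ towards zero to a multiple of $n^{-4}$. If two arguments merge, keep the smaller value. This defines $(Y,\tilde g)$. Rounding changes the objective at each point of $\prod K_i$ by at most $2\Lambda n^{-3}$. Since $4\Lambda n^{-3}\le\Lambda/\omega^2$, the rounded points $y$ have the required properties. The pair $(Y,\tilde g)$ is specified by $O(n\omega\log n)$ numbers of $O(\log(n\Lambda))$ bits each. Let $\mathcal F$ consist of all such pairs. □

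**Theorem 3.1** (Covering the nearly optimal points). *Let $B$ follow the model (4), and put*
$$d=C\sigma^{-1/5}n^{3/5}\log^2n\tag{8}$$
*with a sufficiently large absolute constant $C$. With probability at least $1-3e^{-n}$, we have $\|B\|\le5$, and the following holds simultaneously for all product sets $X$ and all functions $g_i$ with $f$ bounded below. If $R\ge\rho>0$ and $\rho^2\ge n^3\tau$, then every subset of $\Gamma(\tau)$ of diameter at most $R$ is covered by at most $(2R/\rho)^d$ balls of radius $\rho$.*

*Proof.* We work on the event $\|G\|\le4\sqrt n$, on which $\|B\|\le5$. It suffices to prove the following statement.

> $(*)$ If $z\in\Gamma(\tau)$ and $\rho^2\ge n^3\tau$, then every $\rho/2$-separated subset of $\Gamma(\tau)$ within distance $\rho$ of $z$ has at most $2^d$ points.

Indeed, a maximal such subset supplies the centers of a cover by balls of half the radius. Starting at radius $R$, we repeat this $\lceil\log_2(R/\rho)\rceil$ times.

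Comparison of volumes always gives the bound $5^n$ in $(*)$. This settles the cases of bounded $n$ and of $\sigma<n^{-2}$. Assume now that $n$ is large and $\sigma\ge n^{-2}$.

Multiply $f$ and $\tau$ by $\sqrt n/\sigma$. The coupling becomes $B_1+G$, where $B_1$ is fixed, and its norm is at most $\Lambda=5\sqrt n/\sigma$. The new tolerance is at most $\Lambda\rho^2/(5n^3)$. Put
$$k=\lceil\sigma^{-2/5}n^{6/5}\log^2n\rceil,\qquad\omega=C_2\,\sigma^{-2/5}n^{1/5}/\log n,$$
and take $h,\eta$ from Proposition 3. For a large absolute constant $C_2$,
$$\frac{10\Lambda}{\omega^2}=\frac{50}{C_2^2}\,\sigma^{-1/5}n^{1/10}\log^2n\le\eta.$$
For large $n$ we also have $60\le\omega\le n$, and the family of Proposition 4 satisfies
$$\log|\mathcal F|\le C\sigma^{-2/5}n^{6/5}\log n\le k/4.$$

For each $(Y,\tilde g)\in\mathcal F$, apply Proposition 3 to $Y\cap\{|y|\le2\}$ and $\psi(y)=\frac12y^TB_1y+\tilde g(y)$. These data do not depend on $G$. The probability that any of the exceptional events occurs is at most $e^{-k/4}\le e^{-n}$.

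If none occurs, Proposition 4 shows that every set in $(*)$ has fewer than $e^h$ points. Since $\log k=O(\log n)$, we have $e^h\le2^d$ for a suitable constant in (8). Together with (3), this proves the theorem. □

**Theorem 3.2** (Necessary and sufficient condition, arbitrary degree). *Let $B$ follow the model (4), and let $d$ be given by (8). With probability at least $1-3e^{-n}$, the following holds simultaneously for all $J$, all $m$ and all problems $(POP)_I$ with coupling matrix $B$. A point $\bar x\in U_I$ is a global minimizer if and only if it satisfies $[GC]_N$ with*
$$N=n^{Cn}J^d.$$
*A global minimizer and the boxes can be found in $n^{Cn}J^d$ operations.*

*Proof.* Sufficiency is Lemma 2.1. For necessity, work on the event of Theorem 3.1 and apply Proposition 1 with $\Lambda=5$.

If $d>n$, use the trivial count $(s_0/s)^n$ of all $s$-cells. If $d\le n$, take $\tau=10ns^2$, $\rho=4n^2s$ and $R=4n^2s_0$. Then $\Gamma(\tau)$ is covered by at most $(2s_0/s)^d$ balls, and each ball meets at most $(8n^2+2)^n$ of the $s$-cells. So Proposition 1 applies with $K=2^n(8n^2+2)^n$. □

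**Corollary 1.** *On the event of Theorem 3.1, every set of global minimizers of (1) over a product set has Hausdorff dimension at most $d$. The same bound holds for the support of every probability measure that minimizes $\int x^TBx$ subject to prescribed, compactly supported one-dimensional marginals.*

*Proof.* The first assertion is Theorem 3.1 with $\tau=0$. For the second, Kantorovich duality gives continuous functions $g_i$ on the supports of the marginals such that every optimal measure is supported on the minimizers of (1). □

For fixed $\sigma$ and large $n$, this replaces the bound $\lceil n/2\rceil$ mentioned in the introduction by $O(n^{3/5}\log^2n)$. No regularity of the marginals is required.

When the degree is bounded, a simpler argument gives the exact generic exponent. Let $r(B)$ be the largest corank of $B_{II}+D$, where $B_{II}$ ranges over the principal submatrices of $B$ and $D$ over diagonal matrices. The generic bound on $r(B)$ below is the classical Ledermann bound of factor analysis; see Shapiro [14].

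**Theorem 3.3** (Necessary and sufficient condition, degree at most $m$). *Let $r\ge\max\{r(B),2\}$ be an integer. For every problem $(POP)_I$ with coupling matrix $B$, a point is a global minimizer if and only if it satisfies $[GC]_N$ with $N=C_Bm^nJ^r$. A global minimizer can be found in $C_Bm^nJ^r$ operations. For almost every $B$, one may take $r=r_n$.*

*Proof.* We may assume that $r<n$. For $\alpha\in[-\frac\pi2,\frac\pi2]^n$, put
$$M_\alpha=\operatorname{diag}(\cos\alpha_i)B+\operatorname{diag}(\sin\alpha_i).$$
Its kernel is that of $B_{II}+\operatorname{diag}(\tan\alpha_i)$, extended by zeros, where $I=\{i:\cos\alpha_i\ne0\}$. By compactness, the $(r+1)$-st smallest singular value of $M_\alpha$ is at least some $\kappa>0$ independent of $\alpha$. Put $\Lambda=\|B\|$ and $\varepsilon=\kappa/(2+2\Lambda)$.

Since $g_i''$ has degree at most $m-2$, the real line splits into at most $C_Bm$ intervals on each of which $\arctan g_i''$ is within $\varepsilon$ of a constant $\alpha_i$. Let $\tau=2\Lambda ns^2$ and $x\in\Gamma(\tau)$. We assign a type to each coordinate of $x$.

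* The cases $x_i<s$ and $x_i>J-s$ give two boundary types, for which we put $\alpha_i=\pi/2$.
* Otherwise, apply (2) with $t=x_i\pm s$. The mean value and intermediate value theorems give $\theta_i\in[x_i-s,x_i+s]$ with $|g_i'(\theta_i)+(Bx)_i|\le\tau/s$. The type is the interval containing $\theta_i$.

Over one interval, every chord of the graph of $g_i'$ has inclination within $\varepsilon$ of $\alpha_i$. Hence, if $v$ is the difference of two points with the same types,
$$|(M_\alpha v)_i|\le\varepsilon\big(|v_i|+|(Bv)_i|\big)+C_Bs.$$
This also holds for boundary types. It follows that $|M_\alpha v|\le\frac\kappa2|v|+C_Bs$.

Let $P$ project onto the right singular vectors of $M_\alpha$ for its $r$ smallest singular values. Then $\kappa|v-Pv|\le|M_\alpha v|$, and so $|v|\le2|Pv|+C_Bs$. Thus the points with given types meet at most $C_B(s_0/s)^r$ of the $s$-cells. There are at most $C_Bm^n$ choices of types, and Proposition 1 applies.

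Finally, symmetric matrices of order $p$ and corank at least $j$ form a set of dimension $\binom{p+1}2-\binom{j+1}2$. If $j>r_n$ and $p\le n$, this is less than $\binom p2$. Their off-diagonal parts therefore form a null set, so $r(B)\le r_n$ almost everywhere. □

We now turn to lower bounds. A subspace of dimension $r$ is *in general position* if its projection onto every set of $r$ coordinates is bijective.

**Proposition 5.** *Suppose that $M=B+D\succeq0$, where $D$ is diagonal, and that $E=\ker M$ is in general position and has dimension $r$, with $1\le r<n$. For every $J$, there is a convex quadratic problem with coupling $B$ whose global minimizers satisfy $[GC]_N$ only if $N\ge c_BJ^r$.*

*Proof.* Choose $x^0$ within distance $1$ of the center of $[0,J]^n$ so that $x^0+E$ contains no integer point. Let $f(x)=\frac12(x-x^0)^TM(x-x^0)$, whose constant term is immaterial. Its minimum $f^*$ over $U_I$ is positive.

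Suppose that a minorant $l=l_{z,Q}$ is at least $f^*$ on a box $V=\prod V_i$. Let $x,x'\in x^0+E$ have nearest integer points in $V$. We claim that $\ell=|x-x'|\le C_B$. This proves the proposition, because $(x^0+E)\cap[0,J]^n$ contains an $r$-dimensional ball of radius $J/2-1$ when $J>2$.

Let $I$ consist of the $r-1$ coordinates with the smallest $|x_i-x_i'|$. General position gives $|x_j-x_j'|\ge c_B\ell$ for $j\notin I$. It also allows us to move $(x+x')/2$ within $x^0+E$, by a distance at most $C_B$, to a point $y$ with $y_i\in V_i$ for $i\in I$. For large $\ell$ and $j\notin I$, the coordinate $y_j$ lies between the ends of $V_j$, at distance at least $c_B\ell-C_B$ from each.

Choose a nonzero $w\in E$ that vanishes on $I$. Its other coordinates are nonzero, so we can scale it to have $\frac12\le|w_j|\le C_B$ for $j\notin I$.

If $\ell$ is large, then for each $j\notin I$ there is a random variable $\xi_j\in V_j$ with mean $y_j$ and variance $w_j^2$. To obtain it, mix the distribution on the two integers adjacent to $y_j$ with the distribution on the two ends of $V_j$, both with mean $y_j$. Put $\xi_i=y_i$ for $i\in I$. Since $l$ is a separable quadratic,
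$$f^*\le El(\xi)=\tfrac12\big(l(y+w)+l(y-w)\big)\le\tfrac12\big(f(y+w)+f(y-w)\big)=0.$$
This contradiction proves the claim. □

**Proposition 6.** *For large $n$, with probability at least $1-e^{-cn}$, there is a diagonal matrix $D$ such that $G+D$ is positive semidefinite of corank $r=\lfloor c\sqrt{n/\log n}\rfloor$.*

*Proof.* Write $G=\begin{pmatrix}G_1&H^T\\H&G_2\end{pmatrix}$, where $G_1$ has order $r$ and $H$ has rows $h_j^T$. Let $\Pi$ be the nearest-point projection, in Frobenius norm, onto the symmetric matrices with zero diagonal and operator norm at most $4\sqrt n$.

Fix a small absolute constant $\delta\le\frac1{24}$. For a symmetric $r\times r$ matrix $Y$ with zero diagonal, put
$$u_j=h_j^TYh_j,\qquad W=\delta n^{-1/2}\operatorname{diag}(2+\tanh u_j),\qquad T=(W^{-1}+\Pi G_2)^{-1}.$$
Then $T\succ0$, $\|T\|\le6\delta n^{-1/2}$ and $\|T-W\|\le72\delta^2n^{-1/2}$. Let $F(Y)$ be the off-diagonal part of $H^TTH-G_1$. We seek a zero of $F$.

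Fix $Y$ with $\|Y\|_F=1$. The $u_j$ are independent and uniformly subexponential, with mean $0$ and variance $2$. By the Paley–Zygmund inequality, $E[u_j\tanh u_j]\ge c_0$ for an absolute constant $c_0>0$. Bernstein's inequality [16] and (3) show that, with probability at least $1-e^{-cn}$,
$$\sum_ju_j(2+\tanh u_j)\ge\frac{c_0n}2,\qquad\sum_j|u_j|\le2n,\qquad\|H\|\le4\sqrt n.$$

Condition on such an $H$. Conjugation by a diagonal sign matrix fixes $W$ and preserves the law of $\Pi G_2$. Hence the conditional mean of $T$ is diagonal. For small $\delta$,
$$E\operatorname{tr}(YH^TTH)=\sum_j(ET)_{jj}u_j\ge\delta\sqrt n\Big(\frac{c_0}2-144\delta\Big)\ge\frac{c_0\delta}4\sqrt n.$$
By the resolvent identity, this trace is a Lipschitz function of $G_2$ in Frobenius norm, with constant at most $36\delta^2n^{-1}\|H\|^2\le C$. Also, $\operatorname{tr}(YG_1)$ is normal with mean $0$ and variance $2$. Gaussian concentration gives $\operatorname{tr}(YF(Y))\ge c\sqrt n$ with probability at least $1-e^{-cn}$.

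On the event $\|G\|\le4\sqrt n$, the function $Y\mapsto\operatorname{tr}(YF(Y))$ is $Cn^2$-Lipschitz on the unit ball. The unit sphere has an $n^{-2}$-net of at most $(3n^2)^{r^2}$ points. If the constant in $r$ is small, a union bound shows that $\operatorname{tr}(YF(Y))>0$ on the whole sphere, with probability at least $1-e^{-cn}$.

By Brouwer's theorem, $F$ then has a zero in the unit ball. At this zero, since $\Pi G_2=G_2$, the matrix
$$\begin{pmatrix}H^TTH&H^T\\H&T^{-1}\end{pmatrix}$$
has off-diagonal part $G$. It is positive semidefinite of corank $r$. □

**Theorem 3.4** (Lower bounds). *In each of the following cases, for every $J$ there is a convex quadratic problem with coupling $B$ whose global minimizers satisfy $[GC]_N$ only if $N\ge c_BJ^r$.*

*(a) The matrix $B$ lies in a certain nonempty open set, and $r=r_n$.*

*(b) The dimension $n$ is large, $B=n^{-1/2}G$ lies in an event of probability at least $1-e^{-cn}$, and $r=\lfloor c\sqrt{n/\log n}\rfloor$.*

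*Proof.* Let $\mathcal M$ be the manifold of positive semidefinite matrices of corank $r$. Let $\mathcal M^\circ$ be the open dense subset on which the kernel is in general position. Let $\pi$ delete the diagonal. Proposition 5 applies to every $B\in\pi(\mathcal M^\circ)$.

(a) Take a generic $n\times r$ matrix $V$ with rows $v_i^T$. Since $n\ge r(r+1)/2$, the matrices $v_iv_i^T$ span all symmetric matrices of order $r$. Choose $M\in\mathcal M^\circ$ whose kernel is the column space of $V$. The tangent space at $M$ is $\{Z:V^TZV=0\}$. By the spanning property, every symmetric matrix can be brought into this space by changing its diagonal. So $\pi$ is a submersion at $M$, and $\pi(\mathcal M^\circ)$ has an interior point.

(b) The set $\pi(\mathcal M)$ lies in the closure of the semialgebraic set $\pi(\mathcal M^\circ)$. The two sets therefore differ by a null set. Now apply Proposition 6. □

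**Remark 1.** By Theorems 3.3 and 3.4(a), $r_n$ is exactly the least exponent that is valid for fixed $m$ and almost every $B$. The lower bounds concern the condition $[GC]_N$. They do not apply to all algorithms, since the quadratic instances used can be solved by other methods [3].

## 4. Examples.

The following examples show that Theorem 3.2 needs an assumption on the coupling.

**Example 1.** Let $e=(1,\dots,1)^T$ and $B_0=(ee^T-I)/(n-1)$, so that $\|B_0\|=1$. The kernel of $ee^T$ is in general position and has dimension $n-1$. By Proposition 5, some problems with coupling $B_0$ require at least $c_{B_0}J^{n-1}$ boxes.

Now perturb $B_0$ as in (4), with $\sigma=1/n$. With probability at least $1-3e^{-n}$, every problem with the perturbed coupling needs only $n^{O(n)}J^{O(n^{4/5}\log^2n)}$ boxes.

**Example 2.** In partitioned subgraph isomorphism, each vertex $u$ of a pattern graph must be mapped into its own class of vertices of a host graph, so that edges go to edges. Suppose that the pattern has $k$ edges and no isolated vertices, and that the host has $p$ vertices. Marx [10] proved that, under the Exponential Time Hypothesis, no algorithm solves this problem in time $F(k)p^{o(k/\log k)}$, for any function $F$.

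Label the host vertices by nonnegative integers of size $O(p^2)$ whose pairwise sums are distinct. Introduce a variable $x_u$ for each vertex and a variable $x_{uv}$ for each edge of the pattern, and minimize
$$\sum_{uv}(x_{uv}-x_u-x_v)^2+\sum_ug_u(x_u)+\sum_{uv}g_{uv}(x_{uv}).$$
Here $g_u$ is $0$ on the labels of the class of $u$, and $g_{uv}$ is $0$ on the label sums of host edges. Both equal $1$ elsewhere. The minimum is zero exactly when the required map exists.

After interpolation, this is a problem $(POP)_I$ with $n\le3k$ and $m=J=O(p^2)$. Under the same hypothesis, therefore, no algorithm solves $(POP)_I$ with tabulated $g_i$ in time $F(n)J^{o(n/\log n)}$ for all couplings. For fixed $\sigma$, the exponent in Theorem 3.2 lies below this worst-case barrier, although the separable part remains unrestricted.
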